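# Tight Dimension Bounds for Preserving a Range of Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ostrovsky and Rabani showed that $n$ points of the Hamming cube can be mapped into $O(\log n)$ dimensions with distortion $1+\epsilon$, if only the distances in a range $[\ell,R\ell]$ have to be preserved. Bartal and Gottlieb extended this to $L^p$ for $1<p<2$. We determine how the coefficient of $\log n$ depends on $R$ and $\epsilon$, when the mapping may be nonlinear and may depend on the data.

For Hamming distance and for $L^1$, the optimal dimension is $\Theta(R\epsilon^{-3}\log n)$. Thus the random parity map is optimal up to a constant factor, even among maps with real coordinates, and the Euclidean rate $\epsilon^{-2}$ cannot be attained. For $1<p<2$ the optimal dimension is $\Theta(R)^{1/\epsilon\pm O(1)}\log n$. If all the distances lie in the range, it drops to $R^p e^{\Theta(1/\sqrt\epsilon)}\log n$. In the last two cases both the upper and the lower bounds are new. In particular, among the norms with $1\le p\le2$, only $L^1$ and $L^2$ allow a polynomial dependence on $1/\epsilon$.

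## 1 Introduction

Consider a set $X$ of $n$ points in $\mathbb R^d$, with the $L^p$ norm, and an algorithm that needs to know their distances accurately only when these lie between $1$ and $R$. Such an algorithm can work with any mapping $f:X\to\mathbb R^m$ that satisfies

$$\|x-y\|_p\le\|f(x)-f(y)\|_p\le(1+\epsilon)\|x-y\|_p \tag{1}$$

whenever $1\le\|x-y\|_p\le R$. How small can $m$ be? We write $M_p(n,R,\epsilon)$ for the answer in the worst case over $d$ and $X$. We write $A_p(n,R,\epsilon)$ for the answer when *all* the nonzero distances of $X$ lie in $[1,R]$. The latter is the usual dimension reduction problem for sets of aspect ratio $R$. Clearly $A_p\le M_p$.

Mappings of this kind are the main tool in the clustering algorithms of Ostrovsky and Rabani [19]. Building on Kushilevitz, Ostrovsky, and Rabani [11], they showed that a sparse random matrix over $\mathbb Z_2$ preserves a range of Hamming distances in dimension $O(\log n)$. The hidden coefficient matters, because their algorithms enumerate the points of the target space. In this paper we find the optimal coefficient. For $R\ge8$, small $\epsilon$, and large $n$, our results are as follows (Theorems 10, 13, and 15).

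| | $A_p(n,R,\epsilon)$ | $M_p(n,R,\epsilon)$ |
|---|---|---|
| Hamming cube, $p=1$ | $\Theta(R\epsilon^{-3}\log n)$ | $\Theta(R\epsilon^{-3}\log n)$ |
| $1<p<2$ | $R^p\,e^{\Theta(1/\sqrt\epsilon)}\log n$ | $\Theta(R)^{1/\epsilon\pm O(1)}\log n$ |

The implied constants depend only on $p$. For comparison, when $p=2$ the Johnson-Lindenstrauss lemma [10] preserves all distances in dimension $O(\epsilon^{-2}\log n)$, and Larsen and Nelson [12] proved that this is optimal (see also Alon and Klartag [1]).

For $p=1$, two kinds of lower bounds were known. Lee and Moharrami [14] showed that a star, whose aspect ratio is $2$, needs dimension $\Omega(\epsilon^{-2}\log n/\log(1/\epsilon))$. Brinkman and Charikar [5], Andoni, Charikar, Neiman, and Nguyen [2], and Regev [20] proved bounds that are polynomial in $n$. Their sets have polynomial aspect ratio $R$, and their bounds do not exceed $R$. We show that the costs of $R$, $\epsilon$, and $n$ multiply, and that the exponent of $1/\epsilon$ is three. This is a statement about embeddings. If distances may be decoded by a nonlinear rule, then $O(\epsilon^{-2}\log n)$ bits per point and per scale suffice [11], so no lower bound for clustering follows.

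For $1<p<2$, the closest work is that of Bartal and Gottlieb [4]. They obtain dimension $O(\epsilon^{-2}s^p\log n)$, where $s$ is about $\max\{R^{1/\epsilon},R\epsilon^{-1/2}\exp(\epsilon^{-1-p/2})\}$. Their map is a periodic function of a $p$-stable projection, a device related to one of Mendel and Naor [15]. The exponential cost might look like an artifact of the heavy tails of stable variables. We show that it is inherent, and that a sharper analysis of such a map gives the right exponent up to an additive constant. Sets of bounded aspect ratio admit a different and much better map. Eskenazis [9] obtains a polynomial dependence on $1/\epsilon$, with additive error, under the stronger assumption that the coordinatewise maximum of the points has bounded norm.

The lower bounds that we know of for nonlinear maps with $1<p<2$ do not exceed the Euclidean one (see Chiclana and Iwen [7]). Polynomial bounds were known for *linear* maps, by Charikar and Sahai [6] for $p=1$ and by Lee, Mendel, and Naor [13] for all $p\ne2$. Theorem 15 gives $n$-point sets of aspect ratio $8$ on which every map of distortion $1+O(1/\log^2n)$ needs dimension $n^{\Omega(1)}$. Recent work on constant distortion with no restriction on the range includes a superlogarithmic lower bound for $p>2$ by Naor and Ren [16], and an $n^{o(1)}$ upper bound for $1<p<\infty$ [17].

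All our lower bounds track the sizes of the individual coordinates of $f(x)-f(y)$. If many other points are attached to the pair $x,y$, then this vector must be spread over many small coordinates. In the other direction, we arrange the pairs so that for one of them the vector is concentrated on a small fraction of the $m$ coordinates. For $p=1$, the spreading comes from an encoding argument in the spirit of [12, 1]. The concentration comes from stars, as in [14], and from Enflo's inequality for cubes [8]. For $p>1$, an edge of the same length can be obtained from a long edge in two ways: as a piece of a straight segment, or as a side of a cube. Only the first way shrinks the coordinates. We can exploit this about $1/\epsilon$ times in an unbounded set, and about $1/\sqrt\epsilon$ times in a bounded one.

The lower bounds need $n$ to be large in terms of $R$ and $\epsilon$, as specified in each theorem. We do not determine the additive constant in the exponent of $M_p$, and we do not treat $p>2$.

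## 2 Range Embeddings

**Definition.** A mapping $f:X\to\mathbb R^m$ is *faithful* if (1) holds for all pairs at distance in $[1,R]$. It is an *$\epsilon$-embedding* if (1) holds for all pairs. The quantities $M_p$ and $A_p$ refer to sets of at most $n$ points.

**Notation.** We fix $p\in[1,2)$ and write $\|\cdot\|$ for the $L^p$ norm. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. Throughout, $R\ge8$ and $0<\epsilon\le\epsilon_0(p)$. We put $\eta=(1+\epsilon)^p-1$. By the concavity of $t^{p/2}$,

$$|1+z|^p\le1+pz+z^2\qquad\text{for all real }z. \tag{2}$$

In particular $\eta\le p\epsilon+\epsilon^2$. If $p>1$, then also $\eta\ge p\epsilon+c\epsilon^2$.

Each of our three upper bounds repeats a single random coordinate.

**Lemma 1.** Let $g$ be a random real function on $X$. Suppose that every pair at distance in $[1,R]$ satisfies $|g(x)-g(y)|^p\le B$ and
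$$\|x-y\|^p\le\mathbb E|g(x)-g(y)|^p\le\Gamma\|x-y\|^p.$$
If $0<\delta<1$ and $\Gamma(1+\delta)/(1-\delta)\le1+\eta$, then $X$ has a faithful mapping of dimension $O(B\delta^{-2}\log n)$.

**Proof.** Take independent copies of $g$ and put $f=((1-\delta)m)^{-1/p}(g_1,\dots,g_m)$. By the Chernoff bound, a given pair in the range violates (1) with probability at most $2e^{-\delta^2m/3B}$. ∎

**The Hamming cube and $L^1$.** The next lemma is the construction of [19], written for real inputs. A *scaled cube* is a set $\{0,s\}^m$ with $s>0$.

**Lemma 2.** $M_1(n,R,\epsilon)\le CR\epsilon^{-3}\log n$, and the image can be taken in a scaled cube.

**Proof.** Translate $X$ into the positive orthant and put $S_x=\{(i,t):0\le t\le x_i\}$. The measure of $S_x\triangle S_y$ is $\|x-y\|$. Draw a Poisson process of intensity $\lambda=\epsilon/4R$, and let $g(x)$ be the parity of the number of its points in $S_x$. If $\|x-y\|=\ell\le R$, then
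$$\Pr[g(x)\ne g(y)]=\tfrac12(1-e^{-2\lambda\ell})\in[(1-\epsilon/4)\lambda\ell,\ \lambda\ell].$$
Rescale $g$, and use Lemma 1 with $B=O(1/\lambda)$ and $\delta=\epsilon/4$. ∎

**Other norms.** For the rest of this section, $1<p<2$. We first refine the construction of [4].

**Lemma 3.** $M_p(n,R,\epsilon)\le(CR)^{1/\epsilon+p}\log n$.

**Proof.** Let $\xi$ have independent symmetric $p$-stable entries. We use the tail expansion $\Pr[|\xi_1|>z]=cz^{-p}+O(z^{-2p})$ for $z\ge1$ (see [21]). For $z\ge1$ it gives
$$\mathbb E\min(|\xi_1|,z)^p=c'\ln z+O(1),\qquad \mathbb E\min(|\xi_1|,z)^{p+1}=O(z).$$
Let $K\ge R$, let $\zeta$ be uniform in $[0,2K]$, and let $g(x)$ be the distance from $\langle\xi,x\rangle+\zeta$ to $2K\mathbb Z$.

Fix a pair at distance $\ell\in[1,R]$, and put $\Delta=\min(|\langle\xi,x-y\rangle|,K)$. This is distributed as $\ell\min(|\xi_1|,K/\ell)$. Given $\xi$, we have $|g(x)-g(y)|\le\Delta$, with equality with probability at least $1-\Delta/K$. So $\mathbb E|g(x)-g(y)|^p$ differs from $\mathbb E\Delta^p$ by at most $\mathbb E\Delta^{p+1}/K=O(\ell^p)$. It therefore lies between the two values $c'\ell^p(\ln(K/\ell)\pm C_0)$, for a constant $C_0$.

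Choose $K$ so that $\ln(K/R)=C_0+(\ln R+2C_0)/(p\epsilon)$. After rescaling, Lemma 1 applies with
$$\Gamma=\frac{\ln K+C_0}{\ln(K/R)-C_0}=1+p\epsilon,\qquad B\le CK^p\le(CR)^{1/\epsilon+p},\qquad\delta=c\epsilon^2.$$
The factor $\delta^{-2}$ is absorbed by increasing $C$. ∎

For bounded sets, we first bend each coordinate axis into a spiral, so that each new coordinate sees only a window of magnitudes. Logarithmic spirals were used in a similar way by Ostrovska and Ostrovskii [18]. What matters here is that the error is quadratic in the inverse width of the window.

For $W\ge1$, let $\psi(z)=cW^{-1/p}(1-z^2/W^2)^2$ on $[-W,W]$ and $\psi=0$ elsewhere, normalized so that $\int\psi^p=1$. Define $\gamma:\mathbb R\to L^p(\mathbb R)$ by $\gamma(0)=0$ and
$$\gamma(s)(\tau)=s\,\psi(\ln|s|-\tau).$$

**Lemma 4.** For all real $s,t$, we have $\big|\,\|\gamma(s)-\gamma(t)\|-|s-t|\,\big|\le CW^{-2}|s-t|$.

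**Proof.** Notice that $\|\gamma(s)\|=|s|$. For $s\ne0$, (2) gives
$$\|\gamma'(s)\|^p=\int|\psi+\psi'|^p\le\int_{-W}^W\left(\psi^p+p\psi^{p-1}\psi'+\psi^{p-2}\psi'^2\right)=1+0+O(W^{-2}).$$
This proves the upper bound on $\|\gamma(s)-\gamma(t)\|$.

If $st\ge0$, the lower bound follows from the triangle inequality. Otherwise, we may assume that $|t|=e^{-h}|s|$ with $h\ge0$. The function $\operatorname{sgn}(s)\psi(\ln|s|-\tau)^{p-1}$ has norm $1$ in the dual space. Pairing with it gives
$$\|\gamma(s)-\gamma(t)\|\ge|s|+|t|I(h),\qquad I(h)=\int\psi(z-h)\psi(z)^{p-1}dz.$$
Now $I(0)=1$ and $I'(0)=0$, and $I'$ has Lipschitz constant at most $\|\psi''\|_\infty\int\psi^{p-1}=O(W^{-2})$. So $I(h)\ge1-Ch^2/W^2$. Finally, $|t|h^2\le|s|\le|s-t|$. ∎

**Lemma 5.** $A_p(n,R,\epsilon)\le R^pe^{C/\sqrt\epsilon}\log n$.

**Proof.** Translate so that $0\in X$. Choose $W=C/\sqrt\epsilon$ so that $\gamma$ distorts $p$-th powers of distances by a factor of at most $1+\epsilon/4$. Put $b(\tau)=\psi(0)e^{\tau+W}$, and let $\nu$ be the measure on $\{1,\dots,d\}\times\mathbb R$ with density $b(\tau)^p$. Define
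$$\varphi_x(i,\tau)=\gamma(x_i)(\tau)/b(\tau).$$
Then $\int|\varphi_x-\varphi_y|^pd\nu=\sum_i\|\gamma(x_i)-\gamma(y_i)\|^p$. On the support of $\varphi_x$ we have $|\tau-\ln|x_i||\le W$. Hence $|\varphi_x|\le1$, and the support has measure at most
$$\sum_i2W\psi(0)^pe^{2pW}|x_i|^p\le Ce^{2pW}R^p=:K.$$

Draw a Poisson process of intensity $\lambda\nu$, where $\lambda=\epsilon/8K$, and give each of its points $\omega$ an independent random sign $\sigma_\omega$. Let $g(x)$ be the sum $\sum_\omega\sigma_\omega\varphi_x(\omega)$, clipped to $[-1,1]$. Clipping is a contraction, and $\mathbb E|\sum\sigma_\omega a_\omega|^p\le(\sum a_\omega^2)^{p/2}\le\sum|a_\omega|^p$. Thus
$$\mathbb E|g(x)-g(y)|^p\le\lambda\int|\varphi_x-\varphi_y|^pd\nu.$$
If exactly one Poisson point falls in the union of the two supports, then no clipping occurs. This event alone contributes at least $e^{-2\lambda K}=e^{-\epsilon/4}$ times the right hand side. Rescale $g$, and use Lemma 1 with $B=O(K/\epsilon)$ and $\delta=\epsilon/8$. ∎

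## 3 Lower Bounds in the Hypercube

We begin with two tools that serve for all $p$. For $a>0$ and $v\in\mathbb R^m$, put
$$\theta_a(u)=\sqrt{u^2+a^2}-a,\qquad\Theta_a(v)=\sum_j\theta_a(v_j),\qquad\Lambda_a(v)=\sum_j\min(|v_j|,a).$$
Roughly, $\Theta_a$ measures the part of the $L^1$ norm that comes from coordinates larger than $a$, and $\Lambda_a$ measures the rest. Indeed, $|u|-\theta_a(u)=2a|u|/(|u|+a+\sqrt{u^2+a^2})$, so

$$\tfrac12\Lambda_a(v)\le\|v\|_1-\Theta_a(v)\le\Lambda_a(v). \tag{3}$$

For $\sigma\in\{\pm1\}^T$, let $\sigma^t$ denote $\sigma$ with its $t$-th sign flipped.

**Lemma 6.** The function $\theta_a(u-v)$ is the squared distance between the images of $u$ and $v$ under a map from $\mathbb R$ into a Hilbert space. Consequently, for every $F:\{\pm1\}^T\to\mathbb R^m$ and a uniformly random $\sigma$,

$$\mathbb E\,\Theta_a(F(\sigma)-F(-\sigma))\le\sum_{t=1}^T\mathbb E\,\Theta_a(F(\sigma)-F(\sigma^t)). \tag{4}$$

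**Proof.** The identity $\sqrt z=c\int_0^\infty(1-e^{-sz})s^{-3/2}ds$ gives
$$\theta_a(u-v)=c\int_0^\infty\left(1-e^{-s(u-v)^2}\right)e^{-sa^2}s^{-3/2}ds.$$
Moreover, $1-e^{-s(u-v)^2}=\frac12\mathbb E|e^{i\xi u}-e^{i\xi v}|^2$ for a centered Gaussian $\xi$ of variance $2s$. This proves the first claim.

The second claim is then Enflo's inequality [8] for a function $h$ with values in a Hilbert space. In terms of Fourier coefficients, the left side is $4\sum_{|S|\text{ odd}}\|\hat h(S)\|_2^2$ and the right side is $4\sum_S|S|\,\|\hat h(S)\|_2^2$. ∎

**The point set.** A *core* is a finite set $G=-G$ in the $L^p$ unit ball of $\mathbb R^Q$ that contains the basis vectors $e_1,\dots,e_Q$ and has minimum distance at least $1/4$. For $\pm1$-valued step functions $z,z'$ on $[0,1]$, let $\rho(z,z')$ be the measure of the set where they differ. A *bundle* is a finite set $Z$ of such functions that contains the constants $\pm\mathbf 1$, and in which distinct elements satisfy $\rho\ge1/4$.

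Put $T=\lfloor(R/8)^p\rfloor$, so $T\ge cR^p$. Our points are $Q\times T$ matrices with entries in $L^p[0,1]$, normed by the $L^p$ sum of the norms of the entries. Only finitely many step functions occur, so the points lie in some $(\mathbb R^d,L^p)$. The set $X(G,Z)$ consists of:

1. the matrices $[x,\sigma]$ with constant entries $4x_i\sigma_t$, for $x\in G$ and $\sigma\in\{\pm1\}^T$;
2. the matrices obtained from some $[e_i,\sigma]$ by replacing one entry of row $i$ with $4z$, for $z\in Z$.

For each $\sigma$, the points $[x,\sigma]$ form a copy of $G$ scaled by $4T^{1/p}$. For each $i$, the points $[e_i,\sigma]$ form a cube whose edges have length $8$. Each of these edges carries a copy of $Z$ with distances $8\rho^{1/p}$, in which $\pm\mathbf 1$ are the endpoints of the edge.

**Lemma 7.** The set $X(G,Z)$ has at most $2^T(|G|+QT|Z|)$ points, and its nonzero distances lie in $[1,R]$.

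**Proof.** The count is clear. Every point has norm at most $4T^{1/p}\le R/2$. Distinct points of the first kind differ in some column, and their columns belong to $4G$, so their distance is at least $1$.

Now suppose that one of two distinct points has a nonconstant entry $4z$. Then $z$ takes each sign on a set of measure at least $1/4$. If the other point has a constant there, or $4z'$ with $z'\ne z$, the distance is at least $2$. Otherwise, both points come from the same row and differ in a sign, so the distance is at least $8$. ∎

**Concentration.** For the rest of this section, $p=1$. Our core is the star $G=\{0,\pm e_1,\dots,\pm e_Q\}$ with $Q=\lceil1/\epsilon\rceil$. The following lemma is a form of the observation of [14] that the legs of an embedded star are nearly disjoint, and hence sparse.

**Lemma 8.** Let $s,a>0$, and let $F$ be an $\epsilon$-embedding of $sG$ into $\mathbb R^m$. Then the average over $i$ of $\Lambda_a(F(se_i)-F(-se_i))$ is at most $4\sqrt{\epsilon sam}$.

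**Proof.** By scaling and translating, assume that $s=1$ and $F(0)=0$. Let $Y,Y'$ be the images of two independent random leaves. For real $t$, let $q_j(t)$ be the probability that $t$ lies strictly between $0$ and $Y_j$. Then
$$\sum_j\int q_j=\mathbb E\|Y\|\le1+\epsilon,\qquad\sum_j\int2q_j(1-q_j)=\mathbb E\|Y-Y'\|\ge2-\epsilon.$$
Hence $\sum_j\int q_j^2\le2\epsilon$. By the Cauchy-Schwarz inequality,
$$\mathbb E\Lambda_a(Y)=\sum_j\int_{-a}^aq_j\le\sqrt{2am\cdot2\epsilon}.$$
The lemma follows, as $\Lambda_a(v-w)\le\Lambda_a(v)+\Lambda_a(w)$. ∎

**Spreading.** Next we construct a bundle that forces its edge to use about $\epsilon^{-2}\log N$ coordinates, however large $m$ is.

**Lemma 9.** There are absolute constants $c_0,\mu>0$ such that the following holds. Let $N\ge\epsilon^{-6}$ and $k=\lfloor c_0\epsilon^{-2}\ln N\rfloor$. There is a bundle $Z$ of size $2N+2$ such that every $\epsilon$-embedding $F$ of $(Z,\rho)$, into any $(\mathbb R^m,L^1)$, satisfies
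$$\Lambda_{1/k}(F(\mathbf 1)-F(-\mathbf 1))\ge\mu.$$

**Proof.** View $\{\pm1\}^k$ as a set of step functions on $k$ equal intervals. Let $Z$ consist of $\pm\mathbf 1$ and of independent uniform points $u_1,\dots,u_N,y_1,\dots,y_N$. Call $Z$ *bad* if it has an $\epsilon$-embedding that violates the conclusion. We show that the distances in a bad set have a short description, and that those in a random set do not. Below, $o(1)$ refers to $\epsilon\to0$.

*Step 1: A random set is unlikely to match a given matrix.* By Hoeffding's inequality, a ball of radius $1/4$ in $\{\pm1\}^k$ has probability at most $e^{-k/8}$. So $Z$ is a bundle of size $2N+2$ with probability $1-o(1)$.

Say that the $u_i$ *resolve* if for all $y,y'\in\{\pm1\}^k$ with $\rho(y,y')\ge1/4$, some $i$ satisfies $|\rho(u_i,y)-\rho(u_i,y')|\ge7\epsilon$. For fixed $y,y'$, the quantity $k(\rho(u_i,y)-\rho(u_i,y'))$ is a sum of $q\ge k/4$ random signs. By the standard lower bound on binomial tails, such a sum is at least $t$ with probability at least $ce^{-Ct^2/q}$, for $0\le t\le q$. For $t=7\epsilon k$ this is at least $cN^{-1/2}$, once we fix $c_0\le1$ small enough. As $k\le N^{1/3}\ln N$, the $u_i$ fail to resolve with probability at most $4^ke^{-c\sqrt N}=o(1)$.

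Fix an $N\times N$ matrix, and fix resolving points $u_i$. The points $y$ whose distances to the $u_i$ agree with a given column to within $3\epsilon$ form a set of diameter less than $1/4$. So the probability that $(\rho(u_i,y_j))_{i,j}$ is entrywise within $3\epsilon$ of the matrix is at most $e^{-Nk/8}$.

*Step 2: A short list of matrices matches all bad sets.* Put $\mu=\delta^4$, where $\delta=\min\{1/192,\sqrt{c_0/3}\}$. Suppose that $F$ shows $Z$ to be bad. Translate and reflect so that $F(-\mathbf 1)=0$ and $w=F(\mathbf 1)\ge0$.

Every $z$ satisfies $\rho(z,\mathbf 1)+\rho(z,-\mathbf 1)=1$, so $\|F(z)\|+\|F(z)-w\|\le1+\epsilon$. The left side equals $\|w\|$ plus twice the distance from $F(z)$ to the box $\prod_j[0,w_j]$. Hence clipping to this box moves each point by at most $\epsilon/2$. Clipping is also a contraction. So we may assume that $F$ maps into the box, and that its distances are within $\epsilon$ of $\rho$.

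Call $j$ *heavy* if $w_j>1/k$, and *light* otherwise. Since $\Lambda_{1/k}(w)<\mu$, there are at most $\mu k$ heavy coordinates, and the light $w_j$ sum to at most $\mu$. We encode the two parts separately.

Lay the light intervals $[0,w_j]$ disjointly inside $[0,\mu]$, and associate with $z$ the union of the subintervals $[0,F_j(z)]$. Sample $\lceil\delta k\rceil$ uniform points of $[0,\mu]$, and record for each $z$ which of them its set contains. For two points, $\mu$ times the fraction of differing bits is an unbiased estimate of their light distance. By Hoeffding's inequality, it errs by more than $\epsilon$ with probability at most $2\exp(-2\delta^{-7}\epsilon^2k)$.

For the heavy coordinates, put $h=1/(\delta k)$. Draw independent uniform shifts $\zeta_j\in[0,1]$, and record the integers $\lfloor F_j(z)/h+\zeta_j\rfloor$. For two points, $h$ times the $L^1$ distance of their records is an unbiased estimate of their heavy distance. It is a sum of at most $\mu k$ independent terms, each confined to an interval of length $h$. So it errs by more than $\epsilon$ with probability at most $2\exp(-2\delta^{-2}\epsilon^2k)$.

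Both error probabilities are at most $2N^{-3}$. Thus some outcome is accurate for all $N^2$ pairs $u_i,y_j$. The records alone then determine every $\rho(u_i,y_j)$ to within $3\epsilon$.

After padding with zeros, a heavy record is a vector of $\lfloor\mu k\rfloor$ nonnegative integers whose sum is at most $\|w\|/h+\mu k\le3\delta k$. There are at most $2^{4\delta k}$ such vectors. So each point has at most $2^{5\delta k+1}\le e^{6\delta k}$ possible records. The records of the $2N$ points therefore produce a list of at most $e^{12\delta Nk}\le e^{Nk/16}$ matrices. This list does not depend on $Z$, $F$, or $m$.

By Step 1, $Z$ is bad with probability at most $o(1)+e^{Nk/16}e^{-Nk/8}=o(1)$. ∎

**Theorem 10.** If $n\ge(2^R/\epsilon)^C$, then
$$cR\epsilon^{-3}\log n\le A_1(n,R,\epsilon)\le M_1(n,R,\epsilon)\le CR\epsilon^{-3}\log n.$$
The lower bound is witnessed by a subset of a scaled cube. If the image must also lie in a scaled cube, then the same bounds hold for every $R\ge8$ as soon as $n\ge\epsilon^{-C}$.

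**Proof.** The upper bound is Lemma 2. Let $N=\lfloor\sqrt n\rfloor$, let $G$ be the star, and take $Z$ and $k$ from Lemma 9. By Lemma 7, $X(G,Z)$ has at most $n$ points. Its entries take the values $-4,0,4$ on $k$ equal intervals. Writing these values as $00,01,11$ places it isometrically in a scaled cube.

Let $f$ be an $\epsilon$-embedding of $X(G,Z)$ into $\mathbb R^m$, and put $a=8/k$. Consider the diagonal $\Delta=f([e_i,\sigma])-f([e_i,-\sigma])$ for random $i$ and $\sigma$. Its norm is at least $8T$. Since $[e_i,-\sigma]=[-e_i,\sigma]$, Lemma 8 with $s=4T$ and (3) give
$$\mathbb E\,\Theta_a(\Delta)\ge8T-8\sqrt{\epsilon Tam}.$$
By (4), the image $w$ of some cube edge satisfies $\Theta_a(w)\ge8-8\sqrt{\epsilon am/T}$. Also $\|w\|\le8+8\epsilon$. Using Lemma 9 for the copy of $Z$ on this edge, and then (3), we get
$$8\mu\le\Lambda_a(w)\le16\epsilon+16\sqrt{\epsilon am/T}.$$
For $\epsilon\le\mu/4$ this yields $m\ge cTk/\epsilon\ge cR\epsilon^{-3}\log n$.

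Now suppose that the image lies in $\{0,b\}^m$. Keep only one copy of $G$ and one copy of $Z$, which have $2Q+2N+3$ points at most. The image $w$ of the edge of $Z$ has at most $16/b$ nonzero coordinates. So $8\mu\le\Lambda_{8/k}(w)\le128/(bk)$, and $b\le C/k$. On differences of image points, $\Lambda_b$ equals the norm. So Lemma 8 gives $8T\le8\sqrt{\epsilon Tbm}$. Hence $m\ge T/(\epsilon b)\ge cTk/\epsilon$. ∎

In the notation of [19], a $(\sqrt\alpha,\alpha,\ell)$-distorted mapping has $R=\alpha^{-3/2}$ and $\epsilon=\Theta(\sqrt\alpha)$. Its optimal dimension is therefore $\Theta(\alpha^{-3}\log n)$. Lemma 2 in the July 2001 manuscript of [19] states $O(\alpha^{-1}\log n)$. The exponent in its Chernoff estimate omits the probability that a row separates the pair, which can be about $\alpha^2$. Restoring this factor gives $O(\alpha^{-3}\log n)$, and the approximation schemes remain polynomial.

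## 4 Other Norms

In this section, $1<p<2$. The integral $\kappa^{-1}=\int_0^\infty\theta_b(1)b^{p-2}db$ converges for exactly these values of $p$. We use it to split $\|v\|^p$ into a part due to large coordinates and a part due to small ones:
$$U_a(v)=\kappa\int_a^\infty\Theta_b(v)b^{p-2}db,\qquad V_a(v)=\kappa\int_0^a\Theta_b(v)b^{p-2}db.$$

**Lemma 11.** The following hold for all $v\in\mathbb R^m$ and $a,s>0$.

1. $U_a(v)+V_a(v)=\|v\|^p$. Both functions are even and convex, $U_{sa}(sv)=s^pU_a(v)$, and $V_{sa}(sv)=s^pV_a(v)$. Moreover, $U_a$ is nonincreasing in $a$, and it satisfies (4) in place of $\Theta_a$.
2. $V_a(v)\le C(am^{1/p})^{p-1}\|v\|$.
3. If $J$ indexes the $k$ coordinates of $v$ that are largest in absolute value, then $U_a(v)\le\|v_J\|^p+C(ak^{1/p})^{p-2}\|v\|^2$.
4. If $\|v\|,\|w\|\le4$, then $|U_a(v)-U_a(w)|\le C\|v-w\|$.

**Proof.** Item 1 follows from Lemma 6, the convexity of $\theta_b$, and the identity $\theta_{sb}(su)=s\theta_b(u)$.

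For item 2, use $\Theta_b(v)\le\|v\|_1\le m^{1-1/p}\|v\|$.

For item 3, use $\theta_b(u)\le u^2/2b$ outside $J$. There $|v_j|\le k^{-1/p}\|v\|$, so $\sum_{j\notin J}v_j^2\le k^{(p-2)/p}\|v\|^2$.

For item 4, notice that in one dimension both $U_a$ and $V_a$ increase with $|u|$, so $|U_a'(u)|\le p|u|^{p-1}$. Now apply Hölder's inequality along the segment from $v$ to $w$. ∎

**Spreading.** A simpler bundle suffices here. An *$N$-fan* on a pair $x,y$ at distance $\ell$ is a set of $N$ points at distance $2^{-1/p}\ell$ from $x$, from $y$, and from each other. The Rademacher functions $r_1,\dots,r_N$ form a fan on $\pm\mathbf 1$, and together with $\pm\mathbf 1$ they form a bundle. We can attach fans to any pairs of a finite set: view its coordinates as constant functions on $[0,1]$, and add the points $\frac12(x+y)+\frac12r_i(x-y)$. Put
$$a_N=\epsilon^{-1/p-1/(2-p)}(\ln N)^{-1/p}.$$

**Lemma 12.** Let $N\ge\epsilon^{-6}$. If $f$ is an $\epsilon$-embedding of a pair $x,y$ at distance $\ell$ together with an $N$-fan on it, then $U_{\ell a_N}(f(x)-f(y))\le C\epsilon\ell^p$.

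**Proof.** Assume that $\ell=1$ and $f(x)=0$, and put $w=f(y)$. Let $k=\lfloor\ln N/(2\ln(9/\epsilon))\rfloor$, so $k\ge\epsilon\ln N$. Let $J$ index the $k$ largest coordinates of $w$ in absolute value, padding with zeros if necessary.

The ball of radius $2$ in $\mathbb R^J$ is covered by $(9/\epsilon)^k\le\sqrt N$ sets of diameter $\epsilon$. So there are at least $\sqrt N\ge1/\epsilon$ fan points whose images, restricted to $J$, are within $\epsilon$ of each other. Let $Y,Y'$ be the images of two independent random points among these. For $j\in J$, convexity gives
$$\mathbb E|Y_j|^p+\mathbb E|Y_j-w_j|^p\ge2^{1-p}|w_j|^p.$$

Independent random points $P,P',S,S'$ of a Hilbert space, with $P'$ distributed as $P$ and $S'$ as $S$, satisfy $2\mathbb E\|P-S\|_2^2\ge\mathbb E\|P-P'\|_2^2+\mathbb E\|S-S'\|_2^2$. By Lemmas 6 and 11, $|u-v|^p$ is a squared Hilbert distance. For $j\notin J$, we apply this to $Y_j$ and a uniform point of $\{0,w_j\}$, and get
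$$\mathbb E|Y_j|^p+\mathbb E|Y_j-w_j|^p\ge\mathbb E|Y_j-Y_j'|^p+\tfrac12|w_j|^p.$$

Sum over all $j$. The left sides add up to at most $1+\eta$. Also $\|w\|\ge1$ and $\mathbb E\|Y-Y'\|^p\ge(1-\epsilon)/2$, and the coordinates in $J$ contribute at most $\epsilon$ to the latter. Hence
$$1+\eta\ge\frac{1-\epsilon}2-\epsilon+\frac12+\left(2^{1-p}-\frac12\right)\|w_J\|^p.$$
As $p<2$, this gives $\|w_J\|^p\le C\epsilon$. Since $(a_Nk^{1/p})^{p-2}\le\epsilon$, item 3 of Lemma 11 completes the proof. ∎

**A range of distances.** We alternate between passing from the sides of a cube to its diagonal, and cutting the diagonal into equal pieces. One round nearly restores the length, but it divides the size of the coordinates by about $R$. Only an $\eta$ fraction of the mass can escape in each round.

**Theorem 13.** For all $n\ge n_0(p,R,\epsilon)$,
$$(R/4)^{1/\epsilon-C}\log n\le M_p(n,R,\epsilon)\le(CR)^{1/\epsilon+p}\log n.$$

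**Proof.** The upper bound is Lemma 3. Put $r=\lfloor R\rfloor-2$, so $r\ge R/2$. We construct finite sets $X_i$, and distributions $\mathcal E_i$ on pairs of points of $X_i$. All the pairs of $\mathcal E_i$ have the same length $\ell_i$, and $1\le\ell_i^p\le2$.

Let $X_0=\{0,2^{1/p}\}\subset\mathbb R$, with its only pair. Given $X_i$, let $T_i$ be the least integer with $T_i\ell_i^p\ge r^p$. Draw $T_i$ independent pairs from $\mathcal E_i$. Their product is a cube in $X_i^{T_i}$. Choose a random diagonal of this cube, cut it into $r$ equal segments, and choose one of them at random. This defines $\mathcal E_{i+1}$. The set $X_{i+1}$ consists of $X_i^{T_i}$ and all the possible subdivision points.

We have $r^p\ell_{i+1}^p=T_i\ell_i^p\in[r^p,r^p+2]$. So $1\le\ell_{i+1}^p\le2$, and the lengths of the sides, the diagonals, and the segments all lie in $[1,R]$.

*Claim.* Let $a,\beta>0$. Suppose that $f$ is faithful on $X_i$, and that $U_a(f(x)-f(y))\le2\beta$ for every pair at distance $2^{1/p}$. Then
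$$\mathbb E_{(x,y)\sim\mathcal E_i}\,U_{a/r^i}(f(x)-f(y))\le(\beta+i\eta)\ell_i^p.$$

The case $i=0$ is the assumption. Suppose that the claim holds for $i$, let $f$ be given on $X_{i+1}$, and put $b=a/r^i$. Fixing all the factors of $X_i^{T_i}$ except one gives an isometric copy of $X_i$, on which $f$ satisfies the assumptions. A random side of the random cube, in a given direction, lies in such a copy. Conditioned on the copy, it is distributed as $\mathcal E_i$, because the pairs were drawn independently. So by (4), the image $\Delta$ of the random diagonal satisfies
$$\mathbb E\,U_b(\Delta)\le T_i(\beta+i\eta)\ell_i^p=(\beta+i\eta)r^p\ell_{i+1}^p.$$
As $\|\Delta\|\ge r\ell_{i+1}$, we get $\mathbb E\,V_b(\Delta)\ge(1-\beta-i\eta)r^p\ell_{i+1}^p$.

Now $\Delta/r$ is the average of the images of the $r$ segments. By convexity and homogeneity, the image $w$ of the random segment satisfies
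$$\mathbb E\,V_{b/r}(w)\ge\mathbb E\,V_{b/r}(\Delta/r)\ge(1-\beta-i\eta)\ell_{i+1}^p.$$
Since $\|w\|^p\le(1+\eta)\ell_{i+1}^p$, the claim follows for $i+1$.

Let $\beta=C\epsilon$ be the bound of Lemma 12, and put $L=\lfloor(1-\beta-\epsilon)/\eta\rfloor$. Since $\eta\le p\epsilon+\epsilon^2$, we have $pL\ge1/\epsilon-C$. Attach an $N$-fan, with $N=\lfloor\sqrt n\rfloor$, to each pair of $X_L$ at distance $2^{1/p}$. The set $X_L$ does not depend on $n$, so for large $n$ the result has at most $n$ points.

Let $f$ be a faithful mapping of this set into $\mathbb R^m$. The distances from a fan point to its pair and to the rest of its fan equal $1$. So by Lemma 12, the claim applies with $a=2^{1/p}a_N$. Hence the image $w$ of some pair of $\mathcal E_L$ satisfies
$$\epsilon\le(1-\beta-L\eta)\ell_L^p\le V_{a/r^L}(w)\le C\left(ar^{-L}m^{1/p}\right)^{p-1}.$$
Therefore $m\ge\epsilon^Cr^{pL}\ln N\ge\epsilon^C(R/2)^{1/\epsilon-C}\ln N$. For small $\epsilon$, replacing $R/2$ by $R/4$ absorbs the factor $\epsilon^C$ and the passage from $\ln N$ to $\log n$. ∎

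**Bounded aspect ratio.** The set $X_L$ has diameter at least $r^L$. To stay within a bounded set, we use the basis vectors and the Walsh vectors, as in the linear lower bounds of [6, 13]. We add all the intermediate stages of the fast Walsh transform. These force a nonlinear map to behave almost linearly.

Let $Q=2^L$ and $\lambda=2^{-1/p}$. We define $Q$ unit vectors of $\mathbb R^Q$ at each level $h=0,\dots,L$. They are the rows of the Sylvester-Hadamard matrix of order $2^h$, multiplied by $\lambda^h$ and placed on a dyadic interval of $2^h$ coordinates. Thus level $0$ consists of the $e_i$. For $h<L$, the vectors of level $h$ fall into pairs $x,y$ that carry the same row on sibling intervals. The vectors of level $h+1$ are exactly the vectors $\lambda(x\pm y)$ for these pairs.

Let $G$ consist of $\pm x$ and $\pm\lambda x$, for all the vectors $x$ of all levels. Then $|G|\le4(L+1)Q$, and we check that $G$ is a core. Consider two distinct unit vectors of $G$. If their supports differ, then one of them has at least half of its $p$-th power mass outside the support of the other. Otherwise, they differ in sign on at least half of the common support. In both cases their distance is at least $\lambda$. So all distances in $G$ are at least $\min\{\lambda^2,1-\lambda\}\ge1/4$.

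**Lemma 14.** There are constants $c_1,c_2>0$ such that the following holds for $L=\lfloor c_1/\sqrt\epsilon\rfloor$. Let $F$ be an $\epsilon$-embedding of $G$ into $\mathbb R^m$. Put $D(x)=\frac12(F(x)-F(-x))$ and $a=c_2(Q/m)^{1/p}$. Then the average over $i$ of $U_a(D(e_i))$ is at least $1/2$.

**Proof.** We use the uniform convexity inequality
$$\|(1-t)A+tB\|^2+(p-1)t(1-t)\|A-B\|^2\le(1-t)\|A\|^2+t\|B\|^2,\qquad0\le t\le1.$$
For $t=1/2$ see [3]. The general case follows because a continuous midpoint convex function is convex.

Suppose that $x$, $y$, and $z=(1-t)x+ty$ all belong to $G$, with $0<t<1$. Take $A=(F(y)-F(z))/(1-t)$ and $B=(F(z)-F(x))/t$. Both have norm at most $(1+\epsilon)\|x-y\|$, whereas $(1-t)A+tB$ has norm at least $\|x-y\|$. Hence

$$\|F(z)-(1-t)F(x)-tF(y)\|=t(1-t)\|A-B\|\le C\sqrt\epsilon. \tag{5}$$

Write $\approx$ for equality up to a vector of norm $C\sqrt\epsilon$. Let $x,y$ be a pair of level $h$, and put $u=\lambda(x+y)$ and $u'=\lambda(x-y)$. The points $\pm\lambda x$ lie on the segment from $-x$ to $x$. They are also the midpoints of $u,u'$ and of $-u,-u'$. The same holds for $y$, with $-u'$ in place of $u'$. So (5) gives
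$$\lambda D(x)\approx D(\lambda x)\approx\tfrac12(D(u)+D(u')),\qquad\lambda D(y)\approx D(\lambda y)\approx\tfrac12(D(u)-D(u')).$$
Therefore $D(u)\approx\lambda(D(x)+D(y))$ and $D(u')\approx\lambda(D(x)-D(y))$.

Apply (4) to the map $\sigma\mapsto\frac12(\sigma_1A+\sigma_2B)$. For every $b>0$ it gives $\frac12U_b(A+B)+\frac12U_b(A-B)\le U_b(A)+U_b(B)$. As $\lambda^p=1/2$, items 1 and 4 of Lemma 11 yield
$$U_{\lambda b}(D(u))+U_{\lambda b}(D(u'))\le U_b(D(x))+U_b(D(y))+C\sqrt\epsilon.$$

Let $\Phi_h$ be the average of $U_{\lambda^ha}(D(x))$ over the vectors $x$ of level $h$. We have shown that $\Phi_{h+1}\le\Phi_h+C\sqrt\epsilon$. At the top level, $\lambda^La=c_2m^{-1/p}$ and $1\le\|D(x)\|\le2$. So item 2 of Lemma 11 gives $\Phi_L\ge1-Cc_2^{p-1}\ge3/4$ for small $c_2$. Hence $\Phi_0\ge3/4-CL\sqrt\epsilon\ge1/2$ for small $c_1$. ∎

**Theorem 15.** If $n\ge\exp(C(R^p+1/\sqrt\epsilon))$, then
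$$R^pe^{c/\sqrt\epsilon}\log n\le A_p(n,R,\epsilon)\le R^pe^{C/\sqrt\epsilon}\log n.$$

**Proof.** The upper bound is Lemma 5. Let $G$ be the core of Lemma 14, let $N=\lfloor\sqrt n\rfloor$, and let $Z=\{\pm\mathbf 1,r_1,\dots,r_N\}$. By Lemma 7, $X(G,Z)$ has at most $n$ points, and its distances lie in $[1,R]$. Let $f$ be an $\epsilon$-embedding of it into $\mathbb R^m$.

For each $\sigma$, apply Lemma 14 to $F(x)=f([x,\sigma])/(4T^{1/p})$. The diagonal $\Delta=f([e_i,\sigma])-f([e_i,-\sigma])$ equals $8T^{1/p}D(e_i)$. So for $b=8c_2(TQ/m)^{1/p}$, and for random $i$ and $\sigma$,
$$\mathbb E\,U_b(\Delta)\ge8^pT/2.$$
By (4), the image $w$ of some cube edge satisfies $U_b(w)\ge8^p/2$.

This edge carries an $N$-fan, so Lemma 12 gives $U_{8a_N}(w)\le C\epsilon8^p<8^p/2$. As $U_a$ is nonincreasing in $a$, we conclude that $b<8a_N$. In other words,
$$m\ge cTQa_N^{-p}\ge\epsilon^CR^p\,2^{\lfloor c_1/\sqrt\epsilon\rfloor}\ln N\ge R^pe^{c/\sqrt\epsilon}\log n.\qquad∎$$
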